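# On sampling from data that cannot be deduplicated

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling the entities of a database is meant to be cheaper than removing its duplicates. For noisy duplicates, however, known uniform samplers rely on conditions under which the duplicates can be identified. We ask whether sampling is really the easier task. Suppose that each of $r$ entities has an unmarked original in the data, that its duplicates lie within distance 1 of it, and that originals are more than $\delta$ apart. For every $\delta\ge2$ and every metric, a linear program gives an exactly uniform sampler, and the constant 2 is optimal. For $\delta>2$ in Euclidean space, a nearly uniform sampler can be built in subquadratic time.

Our main result is that for $2\le\delta<3$, unless NP = RP, no polynomial-time algorithm for general metrics avoids duplicates appreciably better than independent uniform sampling. Duplicate-free samples stop at the birthday bound $\sqrt r$, with the same constant, and $r$ records can be guaranteed to represent only a $1-1/e$ fraction of the entities. In Euclidean space, complete deduplication remains hard for $2\le\delta<\sqrt5$.

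## 1 Introduction

A database assembled from several sources often describes one entity by several slightly different records. Statistics computed from it overweight the entities that were recorded most often. Heidari, Kushagra and Ilyas [1] proposed to sample uniformly from the entities and so avoid cleaning the whole database. Their samplers first estimate the frequency of each entity and then apply rejection sampling, extending earlier work with known frequencies [2].

For noisy duplicates, they study records drawn from unit balls whose centres are more than $\delta>2$ apart and are themselves records [1, Thms. 9 and 11]. They obtain the frequencies by recovering every cluster, so their sampler deduplicates the data before drawing from it. This leads to our question.

> *Can we sample entities uniformly from a dataset that we cannot deduplicate? If so, can the sample itself be kept free of duplicates?*

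Three small examples show the obstacles.

**Observation 1 (Impossibility results).** *Consider records on the real line, each within distance 1 of its original.*

1. *For $\delta<3$, the data does not determine the frequencies. Place one record at each of $0,1,3,4$ and $f$ records at $2$. The originals may be $\{0,3\}$ or $\{1,4\}$, so the entity of the record at $0$ has frequency $2$ or $f+2$.*
2. *If originals may be exactly 2 apart, uniform sampling is impossible. For the records $\{0,1,2,10\}$, the originals may be $\{1,10\}$ or $\{0,2,10\}$. The last record would need both probability $1/2$ and probability $1/3$.*
3. *If originals may be absent from the data, uniform sampling is impossible for $\delta<4$. For the records $\{0,2,10\}$, the originals may be $\{1,10\}$ or $\{-1,3,10\}$.*

The first example rules out frequency estimation, yet a fair choice between the records $0$ and $4$ is uniform in both cases. In Section 3 we show that such a sampler exists and is easy to find whenever the originals are present and more than 2 apart. Section 4 makes it fast. Section 5 contains the main result, a tight limit on sampling without replacement. Section 6 treats Euclidean deduplication. Proofs are in the appendix.

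Chen and Zhang [3] sample uniformly from streams in which the gaps between groups exceed twice the group diameter. For other data in constant dimension, their guarantee loses a constant factor. Convex relaxations recover closer balls when each contains many random points [4, 5]. Clone-robust weights [6] discount near-duplicates according to axioms, without aiming at uniformity over hidden entities.

In our model the originals form a *perfect code* of the unit-threshold graph, meaning that their closed neighbourhoods partition its vertices. All perfect codes of a graph have the same size [7], and the linear programming duality behind Section 3 is classical [8]. Related weights appear in Leinster's theory of magnitude [9]. Our contribution there is to use the weights as a sampler.

The closest hardness result is that of Ben-David and Reyzin [10], who use perfect codes to show that optimal centres are hard to find in stable clustering instances. Feige's $1-1/e$ threshold [11] and the square-root threshold for packing neighbourhoods [12] concern how the chosen sets cover or overlap. Our task asks less of the algorithm, because any record of an entity may represent it, however poor a centre it would be. Those lower bounds therefore do not directly apply.

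| Method | Assumptions | Result | Reference |
|---|---|---|---|
| Clustering and rejection | Euclidean, isotropic noise, $\delta>2+O(\sqrt{k_0/p})$, hash blocks, same-cluster oracle | Uniform if clustering succeeds | [1] |
| Linear program | Any metric, any noise, $\delta\ge2$ | Exactly uniform | Thm. 3 |
| LSH-based | Euclidean, any noise, $\delta>2$ | Nearly uniform, subquadratic time | Thm. 4 |
| Any efficient method | General metrics, $2\le\delta<3$ | Repeats as many entities as independent draws | Thm. 5 |
| Any efficient method | Euclidean, $2\le\delta<\sqrt5$ | Cannot deduplicate | Thm. 6 |

*Table 1: Noise has radius 1 throughout. Here $p$ is the dimension and $k_0$ is the number of duplicated entities in a block. The last two rows assume NP ≠ RP.*

## 2 Preliminaries and solution overview

A dataset $X$ consists of $n\ge2$ records with a metric $d$. Distinct records may be at distance zero. We write $N[x]=\{y\in X:d(x,y)\le1\}$, $[r]=\{1,\dots,r\}$ and $x_+=\max(x,0)$.

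**Definition 1 ($\delta$-separated dataset).** Let $\delta\ge2$. A set $E\subseteq X$ is an *explanation* of $X$ if its members are pairwise more than $\delta$ apart and every record is within distance 1 of a member. We call $X$ *$\delta$-separated* if it has an explanation. The members of $E$ are the *originals*. The sets $N[e]$, $e\in E$, partition $X$ and are the *entities*. We put $r=|E|$.

Every realization of the model in [1, Thm. 9] is $\delta$-separated. An algorithm sees $X$, $d$ and $\delta$ but not $E$, so its guarantees must hold for every explanation.

**Definition 2 (Uniformity and deduplication).** A distribution on $X$ is *entity-uniform* if it gives each entity probability $1/r$. A *deduplication* is a set containing exactly one record of each entity.

Our approach replaces frequency estimation by a covering problem.

> **Algorithm 1: Uniform sampling without clustering**
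>
> **Input:** Dataset $(X,d)$ and sample size $k$. **Output:** A list of $k$ records.
>
> 1. Find $w\ge0$ minimizing $\sum_xw_x$ subject to $\sum_{y\in N[x]}w_y\ge1$ for all $x\in X$.
> 2. Draw $k$ records independently with probabilities proportional to $w$.

Separation below 2 is excluded by Observation 1. Two cases remain.

**Case 1: $\delta\ge3$.** Deduplication is easy. Greedily choose a maximal set of records that are pairwise more than 2 apart. It contains at most one record of each entity. If it missed $N[e]$, we could add $e$, since records outside $N[e]$ are more than $\delta-1\ge2$ away from $e$.

**Case 2: $2\le\delta<3$.** Records of different entities may now be closer than a duplicate is to its original. This is the range in which sampling and deduplication differ in complexity.

## 3 Sampling for separated datasets

**Theorem 3.** *Given a $\delta$-separated dataset with $\delta\ge2$, the linear program in Alg. 1 has value $r$. For every optimal solution $w$, the distribution $w/r$ is entity-uniform under every explanation. Hence independent, exactly uniform entities can be sampled in expected polynomial time.*

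The algorithm needs no distributional assumption, no bound on the number of entities and no oracle. It also tolerates outliers. If $b$ records are added outside all the entities, the optimum is at most $r+b$, so each entity still has probability at least $1/(r+b)$.

The indicator of any explanation is an optimal solution. Thus every explanation is a deduplication under every other explanation, and exhaustive search always finds a correct deduplication. The obstacles in Sections 5 and 6 are purely computational.

## 4 LSH-based sampling

Writing down the linear program can take quadratic time. To avoid this, we use the fact that only the neighbourhoods of the originals matter. Call an undirected graph $G$ on $X$ *admissible* if its closed neighbourhoods satisfy $G[e]=N[e]$ for all $e\in E$. Edges between two non-originals are unrestricted, so locality-sensitive hashing (LSH) can supply such a graph implicitly.

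We run on it the coupled multiplicative-weights method of Koufogiannakis and Young [13], which builds on Grigoriadis and Khachiyan [14].

> **Algorithm 2: Approximate sampling weights**
>
> **Input:** Graph $G$ and $\epsilon\in(0,1)$. **Output:** A list $W$ of records.
>
> 1. Set $\theta=\epsilon/4$ and $M=\lceil3\theta^{-2}\ln n\rceil$. Start with $W$ empty and $c(x)=\ell(x)=0$ for all $x$.
> 2. While $J=\{x:c(x)<M\}$ is nonempty:
>    - Independently draw $x\in J$ with weight $(1-\theta)^{c(x)}$ and $y\in X$ with weight $(1+\theta)^{\ell(y)}$.
>    - Append $y$ to $W$. Add 1 to $c$ on $G[y]\cap J$ and to $\ell$ on $G[x]$.
>    - Abort if some value of $\ell$ exceeds $(1+\epsilon)M$.
> 3. Return $W$.

**Theorem 4.** *Given a $\delta$-separated dataset and $\epsilon\in(0,1)$, one can compute, with probability at least $1-2/n$, a list in which every entity occupies at least a $1/((1+\epsilon)r)$ fraction of the positions. A random entry is then within total variation distance $\epsilon$ of a uniform entity. It suffices to use*

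1. *$O(nr\epsilon^{-2}\log n)$ distance evaluations, in any metric; or*
2. *expected time $p\,\epsilon^{-2}n^{1+1/(\delta-1)^2+o(1)}$, in Euclidean $\mathbb R^p$ with fixed $\delta>2$.*

## 5 Sampling without replacement

Let $Z$ be the number of distinct entities in a list of $k\le r$ records. The independent draws of Alg. 1 achieve

$$\mathbf E Z\ge r(1-e^{-k/r}),\qquad \mathbf P[Z=k]=\prod_{i<k}(1-i/r)=e^{-k^2/(2r)}+o(1)$$

as $r\to\infty$. They produce on the order of $k^2/r$ repeats. One might hope to avoid some repeats by inspecting the data and choosing the records jointly. We show that no fixed fraction of them can be avoided, even if uniformity is abandoned.

**Theorem 5.** *Fix $2\le\delta<3$ and $\gamma,\epsilon\in(0,1)$. Let $k=k(r)$ be an integer computable in time polynomial in $r$, with $r^\gamma\le k\le r$. Consider randomized polynomial-time algorithms that return a list of $k$ records. Unless NP = RP, neither of the following can be guaranteed for all $\delta$-separated datasets with $r$ sufficiently large:*

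$$\text{(a)}\quad \mathbf E Z\ge r(1-e^{-k/r})+\epsilon\frac{k^2}{r},\qquad\qquad \text{(b)}\quad \mathbf P[Z=k]\ge e^{-k^2/(2r)}+\epsilon.$$

For $k=\lfloor c\sqrt r\rfloor$, the best guaranteed probability of a duplicate-free sample is therefore asymptotically $e^{-c^2/2}$. For $k=r$, the best guaranteed expected fraction of entities represented is $1-1/e$. Alg. 1 attains both values, while exhaustive search attains 1 in both cases.

The hard datasets use only the distances $1,2,3$. The map $x\mapsto(d(x,y))_{y\in X}$ embeds them isometrically in $\ell_\infty^n$. So the theorem applies to tables in which a duplicate differs from its original by at most one unit in each column.

The proof has three parts. First, we turn a Label Cover instance into random maps that permute $r$ slots when given a satisfying labelling. Second, we show that these maps cause as many collisions as random functions on any list that does not reveal a good labelling. Third, we assemble many such maps into one dataset with many explanations. The algorithm must perform well under all of them, and so must reveal a good labelling.

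## 6 Deduplication in Euclidean space

Sampling is also easier than deduplication in the geometry studied in [1].

**Theorem 6.** *Fix $2\le\delta<\sqrt5$ and $\epsilon>0$. Unless NP = RP, no randomized polynomial-time algorithm returns a deduplication with probability at least $\epsilon$ on every $\delta$-separated Euclidean dataset. The dimension is part of the input.*

The proof subdivides the edges of a graph until it can be drawn on a sphere with the required separation. It is standard that suitable subdivisions preserve perfect codes. We show that an arbitrary set of representatives can also be translated back, without knowing the code.

## 7 Conclusion and Open Problems

When originals are present in the data, efficient uniform sampling begins at separation 2. Efficient deduplication in general metrics begins only at separation 3. Between these values, independent sampling is asymptotically the best efficient way to avoid duplicates, assuming NP ≠ RP.

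We do not know whether Thm. 5 holds in Euclidean space, or whether Euclidean deduplication is hard for $\sqrt5\le\delta<3$. Our lower bounds use adversarially placed duplicates and leave random isotropic noise open. It is also open whether exact Euclidean sampling is possible in subquadratic time.

## 8 Broader Impact

This work is theoretical. It shows that duplicate bias can sometimes be removed without deciding which records belong together. The samplers return noisy records, so they correct multiplicities but leave errors in the values.

# Appendix

## A Sampling for separated datasets

*Proof of Thm. 3.* Fix an explanation $E$. Its indicator is feasible and has value $r$. The entities partition $X$, so every feasible $w$ satisfies

$$\sum_xw_x=\sum_{e\in E}\ \sum_{y\in N[e]}w_y\ge r.$$

Each inner sum is at least 1, so at an optimum each equals 1. A rational optimum can be computed in polynomial time and sampled exactly in expected polynomial time. ∎

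## B LSH-based sampling

*Proof of Thm. 4.* Suppose first that $G$ is admissible. Following [13], put

$$\Phi=\Big(\sum_{y\in X}(1+\theta)^{\ell(y)}\Big)\Big(\sum_{x\in J}(1-\theta)^{c(x)}\Big).$$

Given the past, let $a$ be the probability that the next pair satisfies $y\in G[x]$. The update of the first factor depends only on $x$ and multiplies it by $1+\theta a$ in expectation. The update of the second depends only on $y$ and multiplies it by at most $1-\theta a$ in expectation. By independence, $\Phi$ is a supermartingale. It starts at $n^2$, so by Thm. 14 it stays below $n^3$ with probability at least $1-1/n$.

On this event, at the start of every round and for every $y$,

$$(1+\theta)^{\ell(y)}(1-\theta)^M\le n^3\le\exp(\theta^2M).$$

Using $\ln(1+\theta)\ge\theta-\theta^2/2$ and $-\ln(1-\theta)\le\theta+\theta^2$, we get

$$\ell(y)\le \frac{1+2\theta}{1-\theta/2}\,M\le(1+3\theta)M.$$

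The round adds at most $1\le\theta M$, so the algorithm does not abort.

Each round increases $\sum_{e\in E}\ell(e)$ by exactly 1. Hence there are at most $(1+\epsilon)Mr$ rounds. At termination $c(e)=M$ for each original $e$, so $W$ has at least $M$ entries in $N[e]$. This proves the guarantee on the list.

For part 1, take $G[x]=N[x]$. Each round uses at most $2n$ distance evaluations.

For part 2, take the hash family of Thm. 15 with approximation factor $\delta-1$, and build $L=\lceil2p_1^{-1}\ln n\rceil$ independent tables. Join two records if they share a bucket in some table and are within distance $\delta-1$. No original is joined to a record of another entity. Each record fails to be joined to its own original with probability at most $n^{-2}$. So $G$ is admissible with probability at least $1-1/n$.

Compute $G[x]$ by scanning the buckets of $x$. Compute $G[y]\cap J$ from a second copy of the tables, from which records are deleted when they leave $J$. Store each result the first time it is computed and reuse it, pruning departed records in the second case. Thus the buckets of a record are scanned at most twice.

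The expected number of bucket collisions at distance greater than $\delta-1$ is $O(nL)$. Every other record found in a scan is met at most $L$ times in that scan and has a counter incremented. The abort rule limits the total number of increments to $O(nM)$. Binary trees maintain the sampling weights at cost $O(\log n)=O(L)$ per update or draw. In total we use $O(nLM)$ hash, distance and arithmetic operations in expectation, which gives the stated time. ∎

## C Sampling without replacement

Put $s=\epsilon/26$. Take a Label Cover instance with soundness $s$ from Thm. 12, with sides $U,V$, alphabet $\Sigma$ and projections $\pi_{uv}$. Let $m=|U|+|V|$, which we may assume is large. Set

$$r=|U|\,m^{\lceil2/\gamma\rceil},\qquad t=\lceil2s^{-1}\ln r\rceil,\qquad q=r^4.$$

Then $k=k(r)\ge m^2$.

Indexing random objects by projected labels is in the spirit of Feige's reduction [11]. Using logarithmically long tuples to control polynomially small subsets follows Zuckerman [15].

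### C.1 The dataset

Call the elements of $[r]$ *slots*. Choose $g_1,\dots,g_t:[r]\to U$ independently and uniformly among the maps whose fibres all have size $r/|U|$. A *view* is an element $(i,\alpha)$ of $H=[r]\times\Sigma^t$. It proposes the label $\alpha_j$ for the vertex $g_j(i)$.

A *shuffle* is a random map $\phi:H\to[r]$, drawn in two steps.

1. Choose $j\in[t]$ uniformly. Independently for each slot $i$, choose a uniform neighbour $v_i$ of $g_j(i)$. Put $B_v=\{i:v_i=v\}$.
2. Choose a uniform partition $(B'_v)_{v\in V}$ of $[r]$ with $|B'_v|=|B_v|$. Independently for each $v\in V$ and $\beta\in\Sigma$, choose a uniform bijection $\sigma_{v\beta}:B_v\to B'_v$.

Define

$$\phi(i,\alpha)=\sigma_{v_i\beta}(i),\qquad\text{where }\beta=\pi_{g_j(i)v_i}(\alpha_j).$$

Composing $\phi$ with a fixed permutation of $[r]$ does not change its law, even given step 1. We refer to this as *invariance*.

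Draw an independent shuffle $\phi_{ab}$ for each ordered pair $(a,b)\in[q]^2$. The dataset is $X=[q]\times H$, and the first coordinate of a record is its *type*. Define

$$(a,h)\sim(b,h')\quad\Longleftrightarrow\quad\phi_{ab}(h)=\phi_{ba}(h').$$

This relation is symmetric and reflexive. Let $d$ be the shortest-path distance of its graph, truncated at 3. The dataset has $n=qr|\Sigma|^t=r^{O(1)}$ records.

Suppose that a labelling $\lambda$ satisfies all the Label Cover edges. Let $h_i$ be the view of slot $i$ with $\alpha_j=\lambda(g_j(i))$ for all $j$. Every shuffle has $\phi(h_i)=\sigma_{v_i,\lambda(v_i)}(i)$, so $i\mapsto\phi(h_i)$ is a permutation of $[r]$. Write $\psi_{ab}$ for the permutation obtained from $\phi_{ab}$.

For each $b\in[q]$, put $E_b=\{(b,h_i):i\in[r]\}$. A record $(a,h)$ is related to exactly one member of $E_b$, the one with

$$i=\psi_{ba}^{-1}(\phi_{ab}(h)).\tag{1}$$

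Distinct members of $E_b$ are therefore at distance $3>\delta$. Thus **every $E_b$ is an explanation**, and (1) gives the entity of each record under it.

### C.2 Collisions within one type

**Lemma 7.** *With probability at least $1-1/(r-1)$, every $I\subseteq[r]$ satisfies*

$$\frac1t\sum_{j=1}^t\sum_{u\in U}\Big(|I\cap g_j^{-1}(u)|-\frac{2|I|}{|U|}\Big)_+\le s|I|+|U|.\tag{2}$$

*Proof.* The double sum is the maximum, over $U_1,\dots,U_t\subseteq U$, of

$$Y=\sum_j\Big(|I\cap g_j^{-1}(U_j)|-\frac{2|I||U_j|}{|U|}\Big).$$

The counts are independent hypergeometric variables with means $|I||U_j|/|U|$. By Thm. 13, $\mathbf E\exp(Y)\le1$. Markov's inequality and a union bound over nonempty $I$ and the sets $U_j$ bound the failure probability by

$$\sum_{l\ge1}r^l\,2^{t|U|}\exp(-tsl-t|U|)\le\sum_{l\ge1}r^{-l}.\qquad∎$$

From now on, fix maps $g_j$ satisfying (2). We describe how to extract labellings from a list $S$ of $\kappa$ views.

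For $j\in[t]$, form the set $S_j=\{(i,\alpha_j):(i,\alpha)\in S\}$. Say that a pair $(i,\tau)\in S_j$ *lies over* $g_j(i)$. Put $\Lambda=\lfloor2\kappa/|U|\rfloor$. Over each $u\in U$, keep the first $\Lambda$ pairs in a fixed order, or all of them if there are fewer. Let $R_j$ be the set of kept pairs and $D_j=|S_j|-|R_j|$ the number discarded.

When step 1 of a shuffle chooses $j$, give each $(i,\tau)\in R_j$ the *class* $(v_i,\pi_{g_j(i)v_i}(\tau))$. Let $n_{v\beta}$ be the size of class $(v,\beta)$, and let $\mu_{v\beta}=\mathbf E[n_{v\beta}\mid j]$.

Define a labelling $\lambda_j$ as follows. Each $v\in V$ takes a label $\beta$ maximizing $\mu_{v\beta}$. Each $u\in U$ then takes a label satisfying as many of its edges as possible. Ties are broken in a fixed order. These labellings are computable in polynomial time from $S$, the maps $g_j$ and the Label Cover instance. Call $S$ *uninformative* if every $\lambda_j$ satisfies at most an $s$ fraction of the edges.

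**Lemma 8.** *Let $S$ be an uninformative list of $\kappa$ views and let $\phi$ be a shuffle. There is a random variable $\Delta\ge0$, determined by step 1, such that given step 1,*

$$\mathbf P[|\phi(S)|=\kappa]\le\exp\Big(-\frac{\kappa^2}{2r}+\Delta\Big),\tag{3}$$

$$\mathbf P[z\notin\phi(S)]\ge e^{-\kappa/r}-\frac\Delta r\quad\text{for every }z\in[r].\tag{4}$$

*Moreover,*

$$\mathbf E\Delta\le\frac\kappa r\,(5s\kappa+2|\Sigma|m).\tag{5}$$

*Proof.* Terms with $B_v=\emptyset$ are omitted throughout. Put

$$n_v=\sum_\beta n_{v\beta},\qquad Q=\sum_{v,\beta}\frac{n_{v\beta}^2}{|B_v|},\qquad\Delta=\frac Q2+\frac{\kappa D_j}{r}.$$

Given step 1, $\phi(i,\alpha)$ depends on the view only through $(i,\alpha_j)$, so we may apply $\phi$ to pairs. Given also the sets $B'_v$, the images of the classes are independent. The image of class $(v,\beta)$ is a uniform subset of $B'_v$ whose size is the number of distinct slots in the class.

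*Proof of (3).* The probability is zero unless $|S_j|=\kappa$ and each class has distinct slots, so assume both. A uniform $a$-subset of a set of size $B$ avoids a fixed $b$-subset with probability at most $\exp(-ab/B)$. Exposing the classes one at a time bounds the probability by

$$\exp\Big(-\sum_v\frac{n_v^2-\sum_\beta n_{v\beta}^2}{2|B_v|}\Big)\le\exp\Big(-\frac{|R_j|^2}{2r}+\frac Q2\Big).$$

Here we used Cauchy–Schwarz and $\sum_v|B_v|=r$. Finally, $|R_j|^2=(\kappa-D_j)^2\ge\kappa^2-2\kappa D_j$.

*Proof of (4).* We use $1-x\ge e^{-x}-x^2/2$ for $x\ge0$, and

$$\prod_i(a_i-b_i)_+\ge\prod_ia_i-\sum_ib_i\qquad(0\le a_i\le1,\ b_i\ge0).\tag{6}$$

The point $z$ lies in $B'_v$ with probability $|B_v|/r$. Hence

$$\begin{aligned}
\mathbf P[z\notin\phi(R_j)]&\ge\sum_v\frac{|B_v|}r\prod_\beta\Big(1-\frac{n_{v\beta}}{|B_v|}\Big)_+\\
&\ge\sum_v\frac{|B_v|}r\,e^{-n_v/|B_v|}-\frac Q{2r}\ \ge\ e^{-|R_j|/r}-\frac Q{2r},
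\end{aligned}$$

where the last step is Jensen's inequality. Since $|R_j|\le\kappa-D_j$,

$$e^{-|R_j|/r}\ge e^{-\kappa/r}\Big(1+\frac{D_j}r\Big)\ge e^{-\kappa/r}+\frac{D_j}r-\frac{\kappa D_j}{r^2}.$$

By invariance, each discarded pair maps to $z$ with probability $1/r$. Subtracting $D_j/r$ gives (4).

*Proof of (5).* We first bound $D_j$. For $1\le l\le|\Sigma|$, let $I_l$ be the set of slots occurring at least $l$ times in $S$. Then $\sum_l|I_l|\le\kappa$, and at most $\sum_l|I_l\cap g_j^{-1}(u)|$ pairs of $S_j$ lie over $u$. As $\Lambda\ge\sum_l2|I_l|/|U|-1$,

$$D_j\le|U|+\sum_l\sum_u\Big(|I_l\cap g_j^{-1}(u)|-\frac{2|I_l|}{|U|}\Big)_+.$$

Averaging over $j$ and applying (2) gives

$$\mathbf ED_j\le s\kappa+(|\Sigma|+1)|U|.\tag{7}$$

Now fix $j$. The graph is biregular and $g_j$ has equal fibres, so $\mathbf E|B_v|=r/|V|$. Expand $n_{v\beta}^2$ as a sum over ordered pairs of elements of $R_j$. Each term depends on the choices of at most two slots. When it is nonzero, $|B_v|\ge1+Y$, where $Y$ counts the other slots choosing $v$. The variable $Y$ is independent of the term and is a sum of independent indicators, with mean at least $r/|V|-2\ge r/(2|V|)$. Thus

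$$\mathbf E\frac1{1+Y}=\int_0^1\mathbf E[x^Y]\,dx\le\int_0^1e^{-(1-x)\mathbf EY}\,dx\le\frac{2|V|}r.$$

Different slots choose independently, and each slot occurs at most $|\Sigma|$ times in $R_j$. So $\mathbf E[n_{v\beta}^2\mid j]\le\mu_{v\beta}^2+|\Sigma|\mu_{v\beta}$, and

$$\mathbf E[Q\mid j]\le\frac{2|V|}r\Big(|\Sigma|\kappa+\sum_{v,\beta}\mu_{v\beta}^2\Big).\tag{8}$$

At most $\Lambda$ kept pairs lie over each $u$. Biregularity therefore gives $\sum_\beta\mu_{v\beta}\le\Lambda|U|/|V|\le2\kappa/|V|$ for each $v$. Let $s_u$ be the fraction of the edges at $u$ that $\lambda_j$ satisfies. No other label for $u$ does better, so

$$\sum_v\max_\beta\mu_{v\beta}=\sum_{(i,\tau)\in R_j}\mathbf P\big[\pi_{g_j(i)v_i}(\tau)=\lambda_j(v_i)\big]\le\Lambda\sum_us_u\le\Lambda s|U|\le2s\kappa.$$

These two bounds give $\sum_{v,\beta}\mu_{v\beta}^2\le4s\kappa^2/|V|$. Substituting in (8) and combining with (7) proves (5). ∎

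### C.3 Collisions in the whole list

Split a list of $k$ records by type into lists of views $S^a$, of lengths $\kappa_a$. Call the list *uninformative* if every nonempty $S^a$ is uninformative. This property does not depend on the shuffles $\phi_{ab}$.

**Lemma 9.** *Given an uninformative list of $k$ records, apply an independent shuffle $\phi_a$ to each $S^a$. Then $Z'=|\bigcup_a\phi_a(S^a)|$ satisfies*

$$\mathbf EZ'\le r(1-e^{-k/r})+6s\frac{k^2}r,\qquad\mathbf P[Z'=k]\le e^{-k^2/(2r)}+12s.$$

*Proof.* Let $\Delta$ be the sum of the variables from Lemma 8 over the types. Since $k\ge m^2$ and $m$ is large, (5) gives $\mathbf E\Delta\le6sk^2/r$.

Condition on step 1 of all the shuffles. By independence, (4) and (6), each $z\in[r]$ is missed with probability at least $e^{-k/r}-\Delta/r$. Summing over $z$ and taking expectations proves the first bound.

Condition further on $|\phi_a(S^a)|=\kappa_a$ for every $a$. By invariance the images are then independent uniform subsets of $[r]$. They are pairwise disjoint with probability at most $\exp(-\sum_{a<a'}\kappa_a\kappa_{a'}/r)$. Put $y=k^2/(2r)$ and $\xi=\min(1,\Delta/y)$. Together with (3), this shows that given step 1,

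$$\mathbf P[Z'=k]\le\min(1,e^{-y+\Delta})=e^{-(1-\xi)y}\le e^{-y}+\xi.$$

The last step uses convexity. Finally, $\mathbf E\xi\le\mathbf E\Delta/y\le12s$. ∎

For a satisfiable Label Cover instance, let $Z_b(S)$ be the number of entities that a list $S$ represents under $E_b$.

**Lemma 10.** *If the Label Cover instance is satisfiable, then with probability $1-o(1)$ over the shuffles, every uninformative list $S$ of $k$ records satisfies*

$$\frac1q\sum_bZ_b(S)\le r(1-e^{-k/r})+\frac{\epsilon k^2}{2r},\qquad\frac1q\sum_b\mathbf 1[Z_b(S)=k]\le e^{-k^2/(2r)}+\frac\epsilon2.$$

*Proof.* Fix $S$ and let $A$ be its set of types, so $|A|\le k\le r$. For $a\in A$ and $b\notin A$, the ordered pairs $(a,b)$ and $(b,a)$ are all distinct. By invariance, the maps $\psi_{ba}^{-1}\circ\phi_{ab}$ are therefore independent shuffles. By (1), the variables $Z_b(S)$ with $b\notin A$ are independent copies of $Z'$ from Lemma 9. There are at least $q/2$ of them.

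Apply Thm. 13 to $Z_b(S)/k$ and to $\mathbf 1[Z_b(S)=k]$. Each average over $b\notin A$ exceeds its mean by more than $1/r$ with probability at most $\exp(-q/r^2)=\exp(-r^2)$. There are at most $n^k=\exp(O(r\log r))$ lists, so a union bound covers all of them.

Including the indices $b\in A$ raises either average by at most $k/q\le1/r$. The total error terms are thus $6sk^2/r+2k/r$ and $12s+2/r$. For large $m$ these are at most $\epsilon k^2/(2r)$ and $\epsilon/2$. ∎

### C.4 Putting it all together

*Proof of Thm. 5.* Suppose that an algorithm $\mathcal A$ guarantees (a) or (b). Given a Label Cover instance, construct $X$ and run $\mathcal A$ on it $\lceil4r/\epsilon\rceil$ times, enforcing its polynomial time bound. Compute the labellings $\lambda_j$ for every type in every returned list. Accept if one of them satisfies more than an $s$ fraction of the edges. This takes polynomial time and never accepts an instance in which every labelling satisfies at most an $s$ fraction.

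Now suppose that the instance is satisfiable. With probability $1-o(1)$, the conclusions of Lemmas 7 and 10 hold. Fix such a dataset, and let $\omega$ be the probability that the output of $\mathcal A$ is not uninformative.

The law of the output does not depend on $b$, and the guarantee of $\mathcal A$ holds for every $E_b$. Average that guarantee over $b$ and compare with Lemma 10. Under (a) we get

$$\frac{\epsilon k^2}r\le\frac{\epsilon k^2}{2r}+\omega k,$$

and under (b) we get $\epsilon\le\epsilon/2+\omega$. In both cases $\omega\ge\epsilon/(2r)$. We therefore accept with probability at least $1-e^{-2}-o(1)$. Implementing the uniform choices with polynomially many fair bits changes this by $o(1)$. By Thm. 12, NP = RP. ∎

## D Deduplication in Euclidean space

For a graph with a perfect code, the entities are the closed neighbourhoods of the code vertices. Let $G'$ be obtained from a simple graph $G$ by replacing each edge $uv$ with a path $u,x_{uv},y_{uv},x_{vu},v$, where $y_{uv}=y_{vu}$.

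**Lemma 11.** *Each perfect code $E$ of $G$ extends to a perfect code $E'$ of $G'$. A polynomial-time procedure, which is not given $E$, converts any deduplication for $E'$ into a deduplication for $E$.*

*Proof.* Put

$$E'=E\cup\{x_{ve}:ev\text{ an edge},\ e\in E\}\cup\{y_{uv}:uv\text{ an edge},\ u,v\notin E\}.$$

The corresponding closed neighbourhoods are

$$\{e\}\cup\{x_{ev}:ev\text{ an edge}\},\qquad\{y_{ev},x_{ve},v\},\qquad\{x_{uv},y_{uv},x_{vu}\}.$$

They partition the vertices of $G'$.

Let $S'$ meet each of these sets exactly once. Give each vertex $v$ of $G$ the charge $\mathbf 1[v\in S']$. Give each edge $uv$ the charge $|S'\cap\{x_{uv},y_{uv},x_{vu}\}|-1$. Delete the edges of charge zero. Output one vertex from each remaining component whose total charge, over vertices and edges, is 1.

Every edge with no endpoint in $E$ has charge zero. So each component lies inside a single entity of $G$. For $e\in E$ and a neighbour $v$, the charges of $v$ and $ev$ sum to $\mathbf 1[x_{ev}\in S']$. The charge of a component in the entity of $e$ is thus the sum of $\mathbf 1[x_{ev}\in S']$ over its vertices $v\ne e$, plus $\mathbf 1[e\in S']$ if it contains $e$. Exactly one of these indicators in the whole entity equals 1. Hence exactly one of its components has charge 1. ∎

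*Proof of Thm. 6.* Take any $\delta$-separated dataset with explanation $E$. Let $G$ join distinct records within distance 1, so that $E$ is a perfect code of $G$. Apply Lemma 11 a constant number $l\ge1$ of times. Each edge becomes a path with $L=4^l$ edges.

Put $\theta=\pi/(2L)$ and take orthonormal vectors $\mathbf b_u$ indexed by the vertices of $G$. On the path from $u$ to $v$, place the vertex $i$ steps from $u$ at

$$\cos(i\theta)\,\mathbf b_u+\sin(i\theta)\,\mathbf b_v.$$

The position is the same when computed from $v$. All these points are unit vectors, and adjacent ones have inner product $\cos\theta$.

Two vertices at graph distance at least 3 have inner product at most $\cos\theta\cos2\theta$:

- If they lie on a common path, it is at most $\cos3\theta\le\cos\theta\cos2\theta$.
- If they are interior to two paths with a common endpoint, it is $\cos(i\theta)\cos(i'\theta)$, where $i,i'\ge1$ and $i+i'\ge3$.
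- Otherwise it is zero.

The ratio of their squared distance to the squared length of an edge is therefore at least

$$\frac{1-\cos\theta\cos2\theta}{1-\cos\theta}=1+2\cos\theta+2\cos^2\theta.$$

This tends to 5 as $l$ grows. Choose $l$ so that it exceeds $\delta^2$. The strict inequality lets us scale and round to rational coordinates so that edges have length at most 1, while vertices at graph distance at least 3 are more than $\delta$ apart.

The extended code is then an explanation of this Euclidean dataset. Each Euclidean entity contains the corresponding graph entity. Both families are partitions, so they coincide.

Run the supposed Euclidean algorithm and apply the conversion of Lemma 11 $l$ times. With probability at least $\epsilon$ we obtain a deduplication of the initial dataset. If the result does not have size $r$, which we know from Thm. 3, replace it by any $r$ records. For large $r$ we have $\epsilon\ge\exp(-r/2)+\epsilon/2$. Thm. 5(b), with $k=r$, now gives NP = RP. ∎

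## E Classical theorems and results

**Theorem 12 (Label Cover [16, 17]; for the regular form see [11]).** *For every $s>0$ there is a finite alphabet $\Sigma$ for which the following problem is NP-hard. The input is a biregular bipartite graph with sides $U,V$ and a map $\pi_{uv}:\Sigma\to\Sigma$ for each edge. A labelling $\lambda:U\cup V\to\Sigma$ satisfies $uv$ if $\pi_{uv}(\lambda(u))=\lambda(v)$. Distinguish instances in which some labelling satisfies every edge from those in which every labelling satisfies at most an $s$ fraction.*

**Theorem 13 (Hoeffding [18]).** *The average of $N$ independent $[0,1]$-valued variables exceeds its mean by $a>0$ with probability at most $\exp(-2Na^2)$. The moment generating function of a hypergeometric variable $Y$ is at most that of the corresponding binomial variable. In particular, $\mathbf E\exp(Y)\le\exp(2\mathbf EY)$.*

**Theorem 14 (Ville's inequality).** *A nonnegative supermartingale starting at $a$ ever reaches $b>0$ with probability at most $a/b$.*

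**Theorem 15 (Andoni and Indyk [19], after concatenating hashes).** *For each fixed $c>1$ there is a random hash function on Euclidean $\mathbb R^p$, evaluable in time $p\,n^{o(1)}$, with the following property. Points within distance 1 collide with probability at least $p_1=n^{-1/c^2-o(1)}$. Points more than $c$ apart collide with probability at most $1/n$.*
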